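\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\onabla}{\overline\nabla}
\newcommand{\tnabla}{\overline\nabla{}^{\,t}}
\newcommand{\Sp}{\mathcal S}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\gph}{gph}
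\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\DeclareMathOperator*{\Liminf}{Lim\,inf}

\title{On the generic exactness of generalized differential calculus\\ and the implicit programming approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper shows that the sum and chain rules of nonsmooth analysis, which in general are only inclusions, hold as equalities \emph{at all points simultaneously} after a generic shift of the arguments. No regularity of the functions is required. For arbitrary Lipschitz data the exceptional shifts form a meager set. For compositions of smooth, convex, concave and piecewise affine mappings they are covered by countably many Lipschitz hypersurfaces, and for definable data they form a set of lower dimension. Consequently, in a generically perturbed mathematical program with equilibrium constraints, the ``pseudosubgradients'' obtained from the adjoint equation are true Clarke subgradients at every control, and the unmodified bundle method yields Clarke stationarity. The adjoint equation is also shown to give true subgradients, for almost every load, for variational inequalities over polyhedric sets in Hilbert spaces. An example shows that for general semismooth data ``generic'' cannot be replaced by ``almost every''.
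\end{abstract}

\section{Introduction}

Outside the class of regular functions, the rules of nonsmooth calculus give only upper estimates, so a vector assembled from them need not be a subgradient. This is a long-standing weakness of the \emph{implicit programming} (ImP) approach to the \emph{mathematical program with equilibrium constraints} (MPEC)
\begin{equation}\label{EqMPEC}
\min\ \varphi(x,y)\quad\text{subject to}\quad 0\in f(x,y)+Q(x,y),\quad x\in U_{ad}.
\end{equation}
In this approach one eliminates the state $y=S(x)$ and minimizes $\vartheta(x)=\varphi(x,S(x))$ by a bundle method, which is fed with vectors computed from a linear adjoint equation \cite{OKZ,Has2}. The function $\vartheta$ is typically not regular, and these vectors may lie outside its Clarke subdifferential.

Building on \cite{DeBa,GO26}, Gfrerer, Ko\v cvara and Outrata \cite{GKO} showed that the bundle method works nevertheless: under semismoothness assumptions the adjoint equation provides \emph{pseudosubgradients}. The price is a weaker stationarity condition, and an example in \cite{GKO} shows that the method may stop where $\vartheta$ is strictly decreasing. Pseudosubgradients are known to be true subgradients at almost every control \cite{GO26}, and the same holds for conservative fields \cite{BP,BPT}. This says nothing about the kinks of $\vartheta$, where minimizers and the accumulation points of a bundle method tend to lie.

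Our aim is to prove that the discrepancy is confined to exceptional \emph{problems}. Replace the zero in the generalized equation by a fixed vector $u$, for instance an additional load. If $\varphi$ is nonsmooth, shift its argument by a fixed vector as well. We show that, for all perturbations outside an exceptional set, the adjoint equation gives a Clarke subgradient of the perturbed reduced objective at \emph{every} control. The exceptional set is
\begin{enumerate}
\item meager, for arbitrary $Q$ and locally Lipschitz $\varphi$, provided the state is a locally Lipschitz function of $(u,x)$;
\item covered by countably many Lipschitz hypersurfaces, and hence of measure zero, if the oracle obeys a simple selection rule, which is automatic for regular $\varphi$ and polyhedral, second-order cone or semidefinite complementarity problems;
\item of lower dimension for definable data. Here it suffices that the state be locally Lipschitz in $x$.
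\end{enumerate}
The precise statement is Theorem \ref{ThMPEC}. It follows from Theorems \ref{ThJac} and \ref{ThNormal}, which establish the generic exactness of the Clarke and the limiting calculus in general. The second assertion extends to variational inequalities in Hilbert spaces (Theorem \ref{ThHilbert}). No claim is made about a prescribed perturbation such as $u=0$, which may be exceptional.

The closest earlier results concern generic \emph{qualification conditions}. For complementarity constraints with sufficiently many derivatives, Scholtes and St\"ohr \cite{SS} proved that a linear independence condition is generic, and in that case exactness can be deduced from it. For definable data, the conditions guaranteeing the calculus \emph{inclusions} are generic \cite{Io07,DIL}. These results rest on Sard-type theorems, which fail already for $C^1$ data \cite{Whi}; our first two assertions use no transversality. Exactness is also known when one differentiates with respect to the perturbations too, as in the enhanced problem of \cite{GKO} or in neural networks with trainable biases \cite{LPA}. Here the perturbation is frozen. Lexicographic differentiation \cite{KB} gives true subgradients without any perturbation, but for \eqref{EqMPEC} it requires solving linearized equilibrium problems in place of one linear system. In function spaces, true subgradients are available for the obstacle problem when the control acts monotonically \cite{RU} or ranges over the whole dual space \cite{RaWa}. Theorem \ref{ThHilbert} needs neither assumption.

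The proofs combine classical ideas. Subgradients persist under small perturbations \cite{Io84}, \cite[Exercise 6.18]{RW}; semicontinuous multifunctions are generically continuous \cite{Fort}, and so are definable ones \cite{vdD,DP}. To pass from category to measure we use a cone argument of the kind familiar from Zaj\'\i\v cek's work on monotone operators \cite{Zaj}.

Section 2 collects the tools and Section 3 contains the calculus. Section 4 applies it to MPECs and discusses the selection rule for several classes of multifunctions $Q$. Section 5 treats Hilbert spaces.

We write $\B_\delta(x)$ for an open ball, $\gph F$ for the graph of $F$, and $\Limsup$, $\Liminf$ for outer and inner limits of sets. For matrices, $\skalp{M,A}:=\operatorname{trace}(M^TA)$, and $\rge(A,B)$ is the set of all pairs $(Aa,Ba)$; similarly for three blocks. The slices of a set $C\subset\R^k\times\R^s$ are $C_p:=\{w\mid(p,w)\in C\}$.

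\section{Preliminaries}

\subsection{Nonsmooth analysis}

Let $F$ be a locally Lipschitz mapping between Euclidean spaces. Its \emph{B-Jacobian} $\onabla F(w)$ consists of the limits of $\nabla F(w^j)$ along points of differentiability $w^j\to w$, and $\co\onabla F(w)$ is its Clarke Jacobian. For real-valued $F$ the Clarke subdifferential is $\partial_cF(w):=\co\onabla F(w)^T$.

\begin{definition}
If $F$ is directionally differentiable at $w$, its \emph{tangential B-Jacobian} $\tnabla F(w)$ is the B-Jacobian of $F'(w;\cdot)$ at $0$. Otherwise we put $\tnabla F(w):=\emptyset$. We call $F$ \emph{semiregular} if $\co\tnabla F(w)=\co\onabla F(w)$ for all $w$.
\end{definition}

For directionally differentiable real functions this is the semiregularity of \cite{BQ}. Mappings of class $C^1$ and piecewise affine mappings are obviously semiregular. So is every Clarke regular function, because $F'(w;\cdot)$ is then the support function of $\partial_cF(w)$. The class is closed under changes of sign and Cartesian products; in particular it contains all finite convex and concave functions. The projections onto the second-order cone and the semidefinite cone satisfy even $\tnabla F=\onabla F$; see \cite{PSS}.

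\begin{lemma}\label{LemJac}
Let $H_j\to H$ pointwise on an open set $V\subset\R^n$, with a common Lipschitz constant. If $H$ is differentiable at $x\in V$ and $\skalp{M,\nabla H(x)}>r$, then for all large $j$ there is a point $x_j\in V$ at which $H_j$ is differentiable and $\skalp{M,\nabla H_j(x_j)}>r$.
\end{lemma}
\begin{proof}
Otherwise, along a subsequence, $\skalp{M,\nabla H_j}\le r$ almost everywhere in $V$. The convergence is locally uniform, so this inequality passes to $H$ in the sense of distributions. For small $t>0$ it then holds on the unit ball for the mappings $d\mapsto(H(x+td)-H(x))/t$, and hence for their limit $d\mapsto\nabla H(x)d$. This is a contradiction.
\end{proof}

\subsection{Variational geometry and SC derivatives}

As in \cite{RW}, $T_C$, $\widehat N_C$ and $N_C$ denote the tangent cone and the regular and limiting normal cones to a closed set $C$. Further, $\partial$ and $\partial^\infty$ are the limiting and the horizon subdifferential, and $D$ and $D^*$ are the graphical derivative and the limiting coderivative. The set $C$ is \emph{derivable} at $w$ if $(C-w)/t\to T_C(w)$ as $t\downarrow0$.

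\begin{lemma}\label{LemNormal}
Let $C^j$ and $C$ be closed sets with $\Limsup_jC^j\subset C$, and assume that $C\cap V\subset\Liminf_jC^j$ for a neighborhood $V$ of $w\in C$. If $w^*\in N_C(w)$, then every neighborhood of $(w,w^*)$ meets $\gph N_{C^j}$ for all large $j$.
\end{lemma}
\begin{proof}
Limiting normals are limits of proximal normals. We may therefore assume that, for some $\tau>0$, $w$ is the only point of $C$ nearest to $a:=w+\tau w^*$. Let $w^j\in C^j$ be nearest to $a$. Then $\limsup_j\norm{a-w^j}\le\norm{a-w}$ and all cluster points of $w^j$ lie in $C$. Hence $w^j\to w$, and the normals $(a-w^j)/\tau\in N_{C^j}(w^j)$ tend to $w^*$.
\end{proof}

Let $Q:\R^s\tto\R^m$ and $w\in\gph Q$. The \emph{SC (subspace containing) derivative} $\Sp Q(w)$ consists of all limits of tangent cones $T_{\gph Q}(w^j)$, taken along points $w^j\to w$ of the graph at which this cone is an $s$-dimensional subspace \cite{GO22,GO23}. The adjoint of a subspace $L\subset\R^s\times\R^m$ is $L^*:=\{(z^*,a^*)\mid(a^*,-z^*)\in L^\perp\}$. A $C^1$ diffeomorphism of $\R^{s+m}$ transforms tangent cones, and hence SC derivatives, by its Jacobian. For a single-valued locally Lipschitz mapping, the SC derivative consists of the graphs of the elements of the B-Jacobian \cite[Lemma 3.5]{GO23}.

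If $\gph Q$ is derivable at $w$, we denote by $\Sp^tQ(w)$ the SC derivative of $DQ(w)$ at the origin and call its elements \emph{tangential subspaces}. Otherwise $\Sp^tQ(w):=\emptyset$.

\subsection{Exceptional sets}

A \emph{Lipschitz hypersurface} in a separable Banach space $P$ is a set $\{a+\gamma(a)d\mid a\in\ker\ell\}$, where $\ell\in P^*$, $\ell(d)=1$ and $\gamma$ is a real Lipschitz function. We call a set \emph{thin} if countably many Lipschitz hypersurfaces cover it. Thin sets are meager, and they are null for every nondegenerate Gaussian measure \cite[Chapter 6]{BL}. In $\R^k$ their Hausdorff dimension is at most $k-1$.

``Definable'' refers to a fixed o-minimal structure on the real field \cite{vdD}, for example the semialgebraic sets. We call a subset of $\R^k$ \emph{lower-dimensional} if it is definable and of dimension less than $k$. Its closure is then a nowhere dense null set. We use two known facts.
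\begin{itemize}
\item[(D1)] If $C\subset\R^k\times\R^s$ is definable and all slices $C_p$ are closed, then $\R^k$ has a finite partition into definable sets $P_i$ such that $C\cap(P_i\times\R^s)$ is closed in $P_i\times\R^s$ \cite[Chapter 6, \S2]{vdD}.
\item[(D2)] If $C\subset\R^k\times\R^s$ is closed and definable, then for all $p$ outside a lower-dimensional set the mapping $p'\mapsto C_{p'}$ has the Aubin property around $(p,w)$ for every $w\in C_p$ \cite{Io07}.
\end{itemize}

\begin{definition}
Let $P$ be a separable Banach space, $Y$ a separable metric space and $G:P\tto Y$. For $O\subset Y$ put $G^{-1}(O):=\{p\mid G(p)\cap O\ne\emptyset\}$. A point $\eta\in Y$ is called
\begin{enumerate}
\item a \emph{robust limit} of $G$ at $p$ if $p\in\cl\operatorname{int}G^{-1}(O)$ for every open set $O\ni\eta$;
\item a \emph{conical limit} of $G$ at $p$ if for every open set $O\ni\eta$ there are $d\in P$ and $\epsilon>0$ with
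\begin{equation}\label{EqCone}
p+td'\in G^{-1}(O)\quad\text{for all }t\in(0,\epsilon),\ d'\in\B_\epsilon(d).
\end{equation}
\end{enumerate}
\end{definition}

\begin{lemma}\label{LemLimits}
In this setting the following statements hold.
\begin{enumerate}
\item[(i)] For $p$ outside a meager set, all robust limits of $G$ at $p$ belong to $\cl G(p)$.
\item[(ii)] For $p$ outside a thin set, all conical limits of $G$ at $p$ belong to $\cl G(p)$.
\item[(iii)] If $P$ and $Y$ are Euclidean spaces and $G$ is definable, then $\Limsup_{p'\to p}G(p')=\cl G(p)$ for $p$ outside a lower-dimensional set.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal O$ be a countable base of $Y$. Then $\eta\in\cl G(p)$ if and only if $p\in G^{-1}(O)$ for all $O\in\mathcal O$ containing $\eta$.

(i) Discard the boundaries of the open sets $\operatorname{int}G^{-1}(O)$, $O\in\mathcal O$. They are nowhere dense.

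(ii) Let $\E(O,d,\epsilon)$ be the set of those $p\notin G^{-1}(O)$ which satisfy \eqref{EqCone}. The ball in \eqref{EqCone} may be replaced by a smaller one. It therefore suffices to discard the sets $\E(O,d,\epsilon)$ with $O\in\mathcal O$, $\epsilon$ rational, and $d\ne0$ from a countable dense subset of $P$.

Fix one of them and choose $\ell\in P^*$ with $\ell(d)=1$. Let $p,p'\in\E(O,d,\epsilon)$ be such that $\tau:=\ell(p'-p)\in(0,\epsilon)$, and write $p'-p=a+\tau d$ with $a\in\ker\ell$. If $\norm a<\epsilon\tau$, then $p'=p+\tau(d+a/\tau)\in G^{-1}(O)$ by \eqref{EqCone}, which is false. Thus $\tau\le\norm a/\epsilon$. Within each slab $\{j\epsilon\le\ell<(j+1)\epsilon\}$, $j\in\mathbb Z$, the set $\E(O,d,\epsilon)$ is consequently the graph of a Lipschitz function on a subset of $\ker\ell$. This function has a Lipschitz extension to $\ker\ell$.

(iii) Apply (D1) to the graph of $p\mapsto\cl G(p)$ and discard all points which are not interior to one of the sets $P_i$.
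\end{proof}

\section{On the generic exactness of calculus rules}

\subsection{Generalized Jacobians}

Let $\D\subset\R^{k_1}\times\R^n$ be open, where $k_1=0$ is allowed. Let $F_1:\D\to\R^{k_2}$ and $F_i:\R^{k_i}\to\R^{k_{i+1}}$, $i=2,\dots,l$, be locally Lipschitz. For $p=(p_1,\dots,p_l)\in\R^{k_1}\times\dots\times\R^{k_l}$ and $x\in\D_{p_1}$ define
\begin{equation}\label{EqChain}
w_1:=(p_1,x),\qquad w_i:=F_{i-1}(w_{i-1})+p_i\quad(i=2,\dots,l),\qquad H_p(x):=F_l(w_l).
\end{equation}
Let $J$ be the matrix of the embedding $x\mapsto(0,x)$. The formal chain rule produces the set
\[
\Psi_p(x):=\{A_l\cdots A_1J\mid A_i\in\onabla F_i(w_i),\ i=1,\dots,l\}.
\]
We define $\Psi^t_p(x)$ in the same way with $\tnabla$ in place of $\onabla$. By multilinearity, the convex hulls of these sets do not change if the factors are taken from $\co\onabla F_i(w_i)$ and $\co\tnabla F_i(w_i)$, respectively. The chain rule for Clarke Jacobians \cite{Cla,Imb} is the inclusion ``$\subset$'' in
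\begin{equation}\label{EqExact}
\co\onabla H_p(x)=\co\Psi_p(x),
\end{equation}
and this inclusion holds for all $p$ and $x$.

\begin{theorem}\label{ThJac}
In the setting above the following statements hold.
\begin{enumerate}
\item[(i)] For $p$ outside a meager set, \eqref{EqExact} holds at every $x\in\D_{p_1}$.
\item[(ii)] For $p$ outside a thin set, $\Psi^t_p(x)\subset\co\onabla H_p(x)$ at every $x\in\D_{p_1}$. If all $F_i$ are semiregular, then \eqref{EqExact} holds for these $p$ and $x$.
\item[(iii)] If all $F_i$ are definable, then for $p$ outside a lower-dimensional set one has $\Psi_p(x)\subset\onabla H_p(x)$, and hence \eqref{EqExact}, at every $x\in\D_{p_1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $A=A_l\cdots A_1J\in\Psi_p(x)$ and choose points of differentiability $w_i^j\to w_i$ with $\nabla F_i(w_i^j)\to A_i$. Put $(p_1^j,x^j):=w_1^j$ and $p_i^j:=w_i^j-F_{i-1}(w_{i-1}^j)$ for $i\ge2$. The recursion \eqref{EqChain} for $(p^j,x^j)$ passes through the points $w_i^j$. By the classical chain rule $H_{p^j}$ is differentiable at $x^j$, and
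\begin{equation}\label{EqApprox}
(p^j,x^j)\to(p,x),\qquad\nabla H_{p^j}(x^j)\to A.
\end{equation}
Statement (iii) follows by applying Lemma \ref{LemLimits}(iii) to $p\mapsto\gph\nabla H_p$.

For (i) and (ii) consider
\[
G(p):=\{(x,M,r)\mid H_p\text{ is differentiable at }x\in\D_{p_1}\text{ and }\skalp{M,\nabla H_p(x)}>r\}.
\]
If $x\in\D_{p_1}$ and $(x,M,r)\in\cl G(p)$, then $\skalp{M,A'}\ge r$ for some $A'\in\onabla H_p(x)$, because the Jacobians are locally bounded. By separation, a matrix $A$ belongs to $\co\onabla H_p(x)$ as soon as $(x,M,r)\in\cl G(p)$ for all $M$ and all $r<\skalp{M,A}$. In view of Lemma \ref{LemLimits}, it is enough to show that such a triple is a robust limit of $G$ at $p$ when $A\in\Psi_p(x)$, and a conical limit when $A\in\Psi_p^t(x)$. Fix an open set $O\ni(x,M,r)$.

(i) For large $j$, \eqref{EqApprox} gives $(x^j,M,r)\in G(p^j)\cap O$. Fix such a $j$. As $p'\to p^j$, the mappings $H_{p'}$ converge to $H_{p^j}$ on a small ball around $x^j$, with a common Lipschitz constant. By Lemma \ref{LemJac}, $G(p')$ meets $O$ for all $p'$ near $p^j$. Hence $p^j\in\operatorname{int}G^{-1}(O)$, and the limit is robust.

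(ii) Now $A_i\in\tnabla F_i(w_i)$. Choose points $d_i$ at which $F_i'(w_i;\cdot)$ is differentiable, with Jacobians $\hat A_i$ so close to $A_i$ that $\hat A:=\hat A_l\cdots\hat A_1J$ satisfies $\skalp{M,\hat A}>r$. Put
\[
(\dot p_1,\dot x):=d_1,\qquad\dot p_i:=d_i-F_{i-1}'(w_{i-1};d_{i-1})\quad(i\ge2).
\]
The mapping $H(p,x):=H_p(x)$ is locally Lipschitz and directionally differentiable at $(p,x)$. Its directional derivative is obtained from the recursion \eqref{EqChain} with $F_i'(w_i;\cdot)$ in place of $F_i$. In the direction $(\dot p,\dot x)$ this recursion passes through the points $d_i$. Thus $\hat H:=H'((p,x);(\dot p,\cdot))$ is differentiable at $\dot x$ with Jacobian $\hat A$.

Take arbitrary sequences $t_j\downarrow0$ and $\dot p^j\to\dot p$. The mappings
\[
e\mapsto t_j^{-1}\big(H_{p+t_j\dot p^j}(x+t_je)-H_p(x)\big)
\]
converge to $\hat H$ on $\B_1(\dot x)$ with a common Lipschitz constant. For large $j$, Lemma \ref{LemJac} provides $e_j\in\B_1(\dot x)$ with $(x+t_je_j,M,r)\in G(p+t_j\dot p^j)\cap O$. Since the sequences were arbitrary, \eqref{EqCone} holds with $d=\dot p$ and some $\epsilon>0$, and the limit is conical. Finally, $\co\Psi_p^t=\co\Psi_p$ if all $F_i$ are semiregular.
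\end{proof}

With $l=1$ and $F_1(p,x)=h_1(x)+h_2(x+p)$ we obtain the sum rule.

\begin{corollary}
For any locally Lipschitz functions $h_1,h_2:\R^n\to\R$ and all $p$ outside a meager set,
\[
\partial_c\big(h_1+h_2(\cdot+p)\big)(x)=\partial_ch_1(x)+\partial_ch_2(x+p)\quad\text{for all }x\in\R^n.
\]
If both functions are semiregular, for instance one convex and the other concave, the exceptional set is thin.
\end{corollary}

\subsection{Limiting normals and subgradients}

Let $C\subset\R^k\times\R^s$ be closed and put $\pi(p^*,w^*):=w^*$. The standard qualification condition at $(p,w)\in C$ is
\begin{equation}\label{EqQC}
(p^*,0)\in N_C(p,w)\ \Longrightarrow\ p^*=0.
\end{equation}
By the Mordukhovich criterion \cite[Theorem 9.40]{RW}, it is equivalent to the Aubin property of the slices: there are $\kappa\ge0$ and open neighborhoods $U$ of $p$ and $V$ of $w$ such that
\begin{equation}\label{EqAubin}
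\operatorname{dist}(w',C_{p''})\le\kappa\norm{p'-p''}\quad\text{for all }p',p''\in U,\ w'\in C_{p'}\cap V.
\end{equation}
By \cite[Corollary 10.11]{RW}, it also implies the inclusion ``$\subset$'' in
\begin{equation}\label{EqSlice}
N_{C_p}(w)=\pi N_C(p,w).
\end{equation}

\begin{theorem}\label{ThNormal}
For every closed set $C$ the following statements hold.
\begin{enumerate}
\item[(i)] For $p$ outside a meager set, \eqref{EqSlice} holds at every $w\in C_p$ satisfying \eqref{EqQC}.
\item[(ii)] For $p$ outside a thin set, $\pi N_{T_C(p,w)}(0)\subset N_{C_p}(w)$ whenever \eqref{EqQC} holds and $C$ is derivable at $(p,w)$. If $C$ is the image of a finite union of convex polyhedra under a $C^1$ diffeomorphism, then \eqref{EqQC} implies \eqref{EqSlice} for these $p$.
\item[(iii)] If $C$ is definable, then for $p$ outside a lower-dimensional set both \eqref{EqQC} and \eqref{EqSlice} hold at every $w\in C_p$.
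\end{enumerate}
\end{theorem}
\begin{proof}
The sets $G(p):=\gph N_{C_p}$ are closed. Any $(p^*,w^*)\in N_C(p,w)$ is a limit of regular normals $(p^{*j},w^{*j})$ at points $(p^j,w^j)\to(p,w)$. By the definition of regular normals $w^{*j}\in\widehat N_{C_{p^j}}(w^j)$, so that $(w^j,w^{*j})\in G(p^j)$. Hence (iii) follows from Lemma \ref{LemLimits}(iii) and (D2).

(i) Let $O\ni(w,w^*)$ be open, and let $j$ be so large that $p^j\in U$, $w^j\in V$ and $(w^j,w^{*j})\in O$. Since $C$ is closed and \eqref{EqAubin} holds, Lemma \ref{LemNormal} applies to the slices $C_{p'}$ along any sequence $p'\to p^j$. Thus $p^j\in\operatorname{int}G^{-1}(O)$. So $(w,w^*)$ is a robust limit of $G$ at $p$, and Lemma \ref{LemLimits}(i) applies.

(ii) Put $T:=T_C(p,w)$, and let $w^*\in\pi N_T(0)$ and an open set $O\ni(w,w^*)$ be given. As above, there are $(\dot p,\dot w)\in T$ and $\hat w^*\in\widehat N_{T_{\dot p}}(\dot w)$ with $(w,\hat w^*)\in O$. For $t_j\downarrow0$ and $\dot p^j\to\dot p$ consider
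\[
C^j:=(C_{p+t_j\dot p^j}-w)/t_j.
\]
Clearly $\Limsup_jC^j\subset T_{\dot p}$. If $e\in T_{\dot p}$, derivability gives points $(p,w)+t_j(\dot p,e)+o(t_j)$ in $C$, and then \eqref{EqAubin} gives points $w+t_je+o(t_j)$ in $C_{p+t_j\dot p^j}$. Hence $C^j\to T_{\dot p}$. Translating and rescaling a set does not change its normal cones, so Lemma \ref{LemNormal} shows that $G(p+t_j\dot p^j)$ meets $O$ for large $j$. Thus $(w,w^*)$ is a conical limit, and Lemma \ref{LemLimits}(ii) applies.

Near each of its points, a finite union of convex polyhedra coincides with a translated closed cone. Its diffeomorphic image $C$ is therefore derivable and satisfies $N_C(p,w)=N_T(0)$.
\end{proof}

\begin{corollary}
Let $h_1$ and $h_2$ be proper lower semicontinuous functions on $\R^n$ and $\R^k$, and let $g:\R^n\to\R^k$ be of class $C^1$. For $p$ outside a meager set,
\[
\partial\big(h_1+h_2(g(\cdot)+p)\big)(x)=\partial h_1(x)+\nabla g(x)^T\partial h_2(g(x)+p)
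\]
at every $x$ where the sum is finite and no nonzero $v\in\partial^\infty h_2(g(x)+p)$ satisfies $-\nabla g(x)^Tv\in\partial^\infty h_1(x)$. For definable data the exceptional set is lower-dimensional and the last condition can be omitted.
\end{corollary}
\begin{proof}
The function $h(p,x):=h_1(x)+h_2(g(x)+p)$ is separable in the $C^1$ coordinates $(x,g(x)+p)$. By \cite[Proposition 10.5]{RW}, its subgradients are exactly the pairs $(v_2,v_1+\nabla g(x)^Tv_2)$ with $v_1\in\partial h_1(x)$ and $v_2\in\partial h_2(g(x)+p)$. Every horizon subgradient has the same form with $\partial^\infty$ in place of $\partial$. It remains to apply Theorem \ref{ThNormal} to the epigraph of $h$.
\end{proof}

\begin{example}
Condition \eqref{EqQC} cannot be dropped in Theorem \ref{ThNormal}(i). Let $p_j$ enumerate the rationals and put $C:=(\R\times\R_-)\cup\{(p_j,1/j)\mid j\ge1\}$. Every point $(p,0)$ is a limit of isolated points of $C$. Hence $\pi N_C(p,0)=\R$, whereas $N_{C_p}(0)=\R_+$, for all $p$.
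\end{example}

\section{On the ImP approach to generic MPECs}

Let $f:\R^n\times\R^m\to\R^m$ be of class $C^1$, let $Q:\R^n\times\R^m\tto\R^m$ have a closed graph, and let $\varphi$ be locally Lipschitz. Put
\[
S_u(x):=\widetilde S(u,x):=\{y\mid u\in f(x,y)+Q(x,y)\}.
\]
Denote by $\D$ the open set of all $(u,x)$ having a neighborhood on which $\widetilde S$ is a single-valued Lipschitz function. Assumption (A1$'$) of \cite{GKO} says that $\D$ contains $\B_\delta(0)\times\Omega$ for some $\delta>0$ and an open set $\Omega\supset U_{ad}$. For $(u,x)\in\D$ and $v\in\R^{n+m}$ we consider the reduced objective
\[
\vartheta_{u,v}(x):=\varphi\big((x,S_u(x))+v\big).
\]
For this function the oracle of \cite{GKO} takes the following form.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}Oracle:
\begin{enumerate}
\item[1)] Compute $y=S_u(x)$ and pick $g=(g_x,g_y)\in\partial_c\varphi((x,y)+v)$.
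\item[2)] Pick $L\in\Sp Q(x,y,u-f(x,y))$ and write $L^*=\rge(Z^*,X^*,Y^*)$ with $Z^*,Y^*\in\R^{m\times m}$ and $X^*\in\R^{n\times m}$.
\item[3)] Solve the adjoint equation $(\nabla_yf(x,y)^TZ^*+Y^*)a=-g_y$.
\item[4)] Return $\vartheta_{u,v}(x)$ and $\xi=g_x+(\nabla_xf(x,y)^TZ^*+X^*)a$.
\end{enumerate}
\end{minipage}}
\medskip

Let $\Theta_{u,v}(x)$ be the set of all possible outputs $\xi$. The \emph{tangential oracle} takes $g^T$ from $\co\tnabla\varphi$ and $L$ from $\Sp^tQ$ instead. We denote the set of its outputs by $\Theta^t_{u,v}(x)$. The part of the next lemma which concerns $\Sp Q$ is contained in \cite{GKO}.

\begin{lemma}\label{LemOracle}
Let $(u,x)\in\D$. For both oracles the adjoint equation is uniquely solvable. For a given $g$, the outputs are the vectors $g_x+B_x^Tg_y$, where $B=(B_u\ B_x)$ ranges over $\onabla\widetilde S(u,x)$ and over $\tnabla\widetilde S(u,x)$, respectively.
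\end{lemma}
\begin{proof}
The $C^1$ diffeomorphism $\Xi(x,y,z):=(f(x,y)+z,x,y)$ maps $\gph Q$ onto $\gph\widetilde S$. It preserves derivability, which for the graph of a Lipschitz mapping amounts to directional differentiability. Hence $L\mapsto\nabla\Xi\,L$ maps $\Sp Q$ and $\Sp^tQ$ onto the graphs of the elements $B$ of $\onabla\widetilde S(u,x)$ and $\tnabla\widetilde S(u,x)$, respectively.

Put $M_x:=\nabla_xf^TZ^*+X^*$ and $M_y:=\nabla_yf^TZ^*+Y^*$. The subspace $L$ is given by the equation $X^{*T}\dot x+Y^{*T}\dot y=Z^{*T}\dot z$, so $\nabla\Xi\,L$ is given by
\[
M_y^T\dot y=Z^{*T}\dot u-M_x^T\dot x.
\]
Since this equation describes the graph of $B$, the matrix $M_y$ is nonsingular and $B_x^T=-M_xM_y^{-1}$.
\end{proof}

\begin{theorem}\label{ThMPEC}
The following statements hold.
\begin{enumerate}
\item[(i)] For $(u,v)$ outside a meager set,
\begin{equation}\label{EqMain}
\co\Theta_{u,v}(x)=\partial_c\vartheta_{u,v}(x)\quad\text{for all }x\in\D_u.
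\end{equation}
\item[(ii)] For $(u,v)$ outside a thin set, $\Theta^t_{u,v}(x)\subset\partial_c\vartheta_{u,v}(x)$ for all $x\in\D_u$. If $\Sp^tQ=\Sp Q$ and $\varphi$ is semiregular, then \eqref{EqMain} holds for these $(u,v)$.
\item[(iii)] Let $f$, $Q$ and $\varphi$ be definable. For $(u,v)$ outside a lower-dimensional set, \eqref{EqMain} holds, and $\D_u$ contains every $x$ near which $S_u$ is a single-valued Lipschitz function.
\end{enumerate}
If $\varphi$ is of class $C^1$, all three statements hold with $v=0$ and with exceptional sets of vectors $u\in\R^m$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{ThJac} with $F_1(u,x):=(x,\widetilde S(u,x))$, $F_2:=\varphi$ and $p:=(u,v)$. Then $H_p=\vartheta_{u,v}$, and Lemma \ref{LemOracle} gives
\[
\co\Theta_{u,v}(x)=\co\Psi_p(x)^T,\qquad\co\Theta^t_{u,v}(x)=\co\Psi^t_p(x)^T.
\]
This proves (i), (ii) and the first assertion of (iii); note that $\D$ and $\widetilde S$ are definable when the data are. If $\varphi$ is of class $C^1$, apply Theorem \ref{ThJac} with $l=1$ and $F_1:=\widetilde S$, and use the equality
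\[
\partial_c\vartheta_{u,0}(x)^T=\nabla_x\varphi(x,y)+\nabla_y\varphi(x,y)\co\onabla S_u(x)
\]
from \cite[Theorem 2.6.6]{Cla}.

It remains to prove the second assertion of (iii). We discard the exceptional $u$ of Theorem \ref{ThNormal}(iii) for $C:=\gph\widetilde S$, and those of Lemma \ref{LemLimits}(iii) for
\[
G(u):=\{x\mid\widetilde S(u,x)\text{ is not a singleton}\}.
\]
Let $S_u$ be a single-valued Lipschitz function near $x$, and let $y=S_u(x)$. Then $x\notin\cl G(u)=\Limsup_{u'\to u}G(u')$, so the values of $\widetilde S$ are singletons near $(u,x)$.

Suppose that $(u^*,x^*,0)\in N_C(u,x,y)$. By \eqref{EqSlice} we have $(x^*,0)\in N_{\gph S_u}(x,y)$, whence $x^*=0$ because $S_u$ is Lipschitz. Then $u^*=0$ by \eqref{EqQC}. By the Mordukhovich criterion, $\widetilde S$ has the Aubin property around $((u,x),y)$. Being single-valued, it is Lipschitz near $(u,x)$, that is, $(u,x)\in\D$.
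\end{proof}

By (iii), for a generic definable MPEC the Lipschitz continuity of the control-to-state mapping is the only thing to be verified. It implies both the solvability of the adjoint equation, which is assumption (A4) of \cite{GKO}, and the correctness of the output.

We call $\vartheta$ \emph{semismooth} on $\Omega$ if at every $x\in\Omega$ one has $\vartheta(x')-\vartheta(x)-\skalp{\xi,x'-x}=o(\norm{x'-x})$ uniformly in $\xi\in\partial_c\vartheta(x')$. The reduced objective has this property under assumptions (A1)--(A5) of \cite{GKO}, and also whenever it is locally Lipschitz and definable \cite{BDL}.

\begin{corollary}
Let $(u,v)$ be nonexceptional in one of the cases of Theorem \ref{ThMPEC}, and use the tangential oracle in case (ii). Let $U_{ad}$ be a convex polyhedron and let $\vartheta_{u,v}$ be semismooth on an open set $\Omega$ with $U_{ad}\subset\Omega\subset\D_u$. If the bundle trust (BT) algorithm \cite{SZ} generates a bounded sequence, then one of its accumulation points satisfies
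\[
0\in\partial_c\vartheta_{u,v}(\hat x)+N_{U_{ad}}(\hat x).
\]
\end{corollary}
\begin{proof}
Suppose that the objective is semismooth with respect to a mapping $\Theta$ from which the oracle draws its outputs. By \cite[Theorem 3.10]{GO26}, a bounded sequence of BT iterates then has an accumulation point with $0\in\co(\cl\Theta)(\hat x)+N_{U_{ad}}(\hat x)$, where $\cl\Theta$ is obtained by closing the graph. By Theorem \ref{ThMPEC} we may take $\Theta=\partial_c\vartheta_{u,v}$, which has convex values and a closed graph.
\end{proof}

\begin{remark}
For the nonexceptional $u$ of Theorem \ref{ThNormal}(i) with $C=\gph\widetilde S$, and for all $x\in\D_u$, we also obtain
\[
D^*S_u(x)(y^*)=\big\{x^*\mid\exists z^*:\ (x^*,-y^*)\in\nabla f(x,y)^Tz^*+D^*Q(x,y,u-f(x,y))(z^*)\big\}.
\]
For smooth $\varphi$, M-stationarity of the MPEC is thus generically the same as the condition $0\in\partial\vartheta_{u,0}(x)+N_{U_{ad}}(x)$. In this setting the gap between explicit and implicit stationarity studied in \cite{BM} is therefore nongeneric.
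\end{remark}

\begin{example}
The example of \cite{GKO} has $f(x,y)=(y_1+y_2-x,\ y_2+x)$, $Q(x,y)=N_{\R^2_+}(y)$ and $\varphi(x,y)=-y_1/2+y_2$. The solution is
\[
y_2=\max\{0,u_2-x\},\qquad y_1=\max\{0,u_1+x-y_2\}.
\]
If $u_1+u_2=0$, there is a single kink, at which $\Theta_{u,0}=\{-2,-1,-\frac12,0\}$ but $\partial_c\vartheta_{u,0}=[-1,-\frac12]$. Otherwise there are two kinks, and at each of them the oracle returns one of the two adjacent slopes. The successive slopes are $-1,-2,-\frac12$ for $u_1+u_2>0$ and $-1,0,-\frac12$ for $u_1+u_2<0$.

The exceptional set is thus a hyperplane, and the dimension bounds in (ii) and (iii) are sharp. We also see that a perturbation need not remove a spurious stationary point. It may turn it into a true one.
\end{example}

The next example shows that (i) has no counterpart for Lebesgue measure, even under all the assumptions of \cite{GKO}. Some selection rule is therefore necessary in (ii).

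\begin{example}
Let $K_1\subset K_2\subset\dots$ be closed nowhere dense subsets of $\R$ whose union has full measure. Let $\gamma_j\ge0$ be a smooth $1$-Lipschitz function vanishing exactly on $K_j$, and put
\[
h(s,t):=\sum_{j=1}^\infty2^{-j}\max\{0,\min\{t,\gamma_j(s)\}\}.
\]
The $N$th partial sum is piecewise smooth and the remainder is $2^{-N}$-Lipschitz, so $h$ is semismooth. On the open set where $0<t<\min_{j\le N}\gamma_j(s)$, this partial sum equals $(1-2^{-N})t$. Every point $(s,0)$ lies in the closure of that set, for every $N$. Hence $(0,1)\in\onabla h(s,0)$ for all $s$.

Take $f(x,y)=(y_1,y_2-x,y_3)$, $Q(x,y)=\{(0,0,-h(y_1,y_2))\}$, $\varphi(x,y)=y_3-x$ and $U_{ad}=\R$. Then $\widetilde S$ is globally Lipschitz and
\[
\vartheta_{u,0}(x)=u_3+h(u_1,x+u_2)-x.
\]
By Lemma \ref{LemOracle}, $0\in\Theta_{u,0}(-u_2)$ for every $u$. If $u_1\in K_N$, however, all slopes of $\vartheta_{u,0}$ are at most $-2^{1-N}$. So for almost every $u$ the oracle may return zero, although there is no Clarke stationary point.
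\end{example}

\subsection{Polyhedral and conic multifunctions}

If $\gph Q$ is a finite union of convex polyhedra, it coincides locally with a translate of its tangent cone, and $\Sp^tQ=\Sp Q$. This covers normal cone mappings to polyhedra and the Stackelberg model of \cite{GKO}. The same equality holds for $Q=N_K$ when $K$ is a product of orthants, second-order cones and semidefinite cones. Indeed, a linear isomorphism takes $\gph N_K$ to the graph of the projection $P_K$, and $\tnabla P_K=\onabla P_K$. In all these cases Theorem \ref{ThMPEC}(ii) applies to any choice of the subspace.

This conclusion cannot be reached through transversality. Let $\omega:\R^2\to\R$ be a $C^1$ function whose critical values fill an interval \cite{Whi}. For the equilibrium $u\in y-\omega(x)+N_{\R_+}(y)$, the linear independence condition of \cite{SS} fails at some feasible point for a whole interval of values $u$.

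The multifunction describing discrete Coulomb friction in \cite{GKO} is semialgebraic. If the stiffness matrix and the load depend definably on the design, Theorem \ref{ThMPEC}(iii) applies to that model for any friction coefficient, at all designs near which the displacement is unique and Lipschitz.

\subsection{Inequality constraints without a constant rank condition}

Let $Q(y)=N_\Gamma(y)$ with $\Gamma=\{y\mid g_i(y)\le0,\ i=1,\dots,l\}$, where the $g_i$ are convex and of class $C^2$. In \cite{GKO} a subspace is constructed from an arbitrary multiplier, under the Mangasarian--Fromovitz and the constant rank constraint qualifications. We assume only the former and select the multiplier by a linear program.

Fix $y^*\in N_\Gamma(y)$, let $I(y)$ be the set of active indices, and put
\begin{gather*}
\Lambda:=\Big\{\lambda\ge0\ \Big|\ \sum_i\lambda_i\nabla g_i(y)^T=y^*,\ \lambda_i=0\text{ for }i\notin I(y)\Big\},\qquad A_\lambda:=\sum_i\lambda_i\nabla^2g_i(y),\\
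E:=\{d\mid\nabla g_i(y)d=0,\ i\in I(y)\}.
\end{gather*}
The set $\Lambda$ is a nonempty polytope.

\begin{proposition}
For almost every $\bar d\in E$ and every maximizer $\bar\lambda$ of $\skalp{A_\lambda\bar d,\bar d}$ over $\lambda\in\Lambda$,
\[
L:=\{(d,A_{\bar\lambda}d+e)\mid d\in E,\ e\in E^\perp\}\in\Sp^tN_\Gamma(y,y^*).
\]
\end{proposition}
\begin{proof}
Let $\K:=T_\Gamma(y)\cap\{y^*\}^\perp$. By \cite[Theorems 13.14 and 13.40]{RW}, $\gph N_\Gamma$ is derivable at $(y,y^*)$ and $DN_\Gamma(y,y^*)=\partial h$ with the convex function
\[
h(d):=\tfrac12\max_{\lambda\in\Lambda}\skalp{A_\lambda d,d}+\delta_\K(d).
\]
The vertices of $\Lambda$ define finitely many quadratic forms on $E$, and for almost every $\bar d\in E$ distinct forms have distinct values at $\bar d$. For such $\bar d$, the multiplier $\bar\lambda$ remains a maximizer at all $d\in E$ near $\bar d$.

Since $E$ is the lineality space of $\K$, we have $N_\K(d)=\K^\circ$ for $d\in E$, and the polar cone $\K^\circ$ spans $E^\perp$. Thus $\partial h(d)\supset A_{\bar\lambda}d+\K^\circ$ for $d\in E$ near $\bar d$. Choose $\bar e$ in the relative interior of $\K^\circ$. Then $\gph\partial h$ contains a neighborhood of $\bar w:=(\bar d,A_{\bar\lambda}\bar d+\bar e)$ in $L$.

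By monotonicity, the mapping $(d,d^*)\mapsto d+d^*$ is injective on $\gph\partial h$ and maps the $m$-dimensional space $L$ isomorphically onto $\R^m$. Hence $\gph\partial h$ and $L$ coincide near $\bar w$. Both sets are cones, so $L$ is the tangent cone to $\gph\partial h$ at $t\bar w$ for all $t>0$. It remains to let $t\downarrow0$.
\end{proof}

The subspace $L$ is self-adjoint. In the oracle one takes $X^*=0$ and computes $Z^*,Y^*$ as in \cite{GKO}.

The choice of the multiplier matters. Let $g_1=y_2$, $g_2=y_2+y_1^2$, $f=(y_1-x,y_2-1)$ and $\varphi=y_1$. For every $u$ with $u_2>-1$, the function $\vartheta_{u,0}$ is smooth near $x=-u_1$ and has derivative $1/(3+2u_2)$ at that point, whereas the multiplier $(1+u_2,0)$ leads to $\xi=1$.

\section{Variational inequalities in Hilbert spaces}

Lemma \ref{LemLimits}(ii) does not depend on the dimension, so it also applies to undiscretized problems. Let $V$ be a separable Hilbert space and $\Omega$ an open subset of a separable Banach space $X$. We consider
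\begin{equation}\label{EqVI}
u\in f(x,y)+N_K(y)
\end{equation}
under the following assumptions.
\begin{itemize}
\item[(H1)] The mappings $f:\Omega\times V\to V^*$ and $\varphi:\Omega\times V\to\R$ are of class $C^1$, and $f(x,\cdot)$ is strongly monotone with a constant $\mu>0$ independent of $x$.
\item[(H2)] The set $K\subset V$ is nonempty, closed, convex and \emph{polyhedric}: for all $y\in K$ and $y^*\in N_K(y)$, the set $\R_+(K-y)\cap\ker y^*$ is dense in $T_K(y)\cap\ker y^*$.
\item[(H3)] The loads $u$ range over a separable Banach space $U$, continuously and densely embedded in $V^*$.
\end{itemize}
Assumption (H2) holds for obstacle problems and for the frictionless Signorini problem with a flat contact boundary \cite{Mig,Wa}. The control may enter the coefficients, as it does when a variable shape is pulled back to a reference domain. In (H3) one may take a space of smooth volume forces.

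Under (H1) and (H2), the solution $y=\widetilde S(u,x)$ of \eqref{EqVI} is unique, locally Lipschitz and directionally differentiable \cite{Mig,Har,CW}. Let $f_x,f_y,\varphi_x,\varphi_y$ denote the partial derivatives at $(x,y)$, and put $\K:=T_K(y)\cap\ker(u-f(x,y))$. Then
\begin{equation}\label{EqDir}
\widetilde S'((u,x);(\dot u,e))=R(\dot u-f_xe),
\end{equation}
where $R(b)$ is the solution $d$ of $b\in f_yd+N_\K(d)$. The mapping $R$ is Lipschitz.

Let $E:=T_K(y)\cap(-T_K(y))$. In the obstacle problem this is the space of functions vanishing quasi-everywhere on the contact set. The adjoint equation
\begin{equation}\label{EqAdj}
z\in E,\qquad\skalp{f_yd,z}=-\varphi_yd\quad\text{for all }d\in E
\end{equation}
has a unique solution by the Lax--Milgram lemma. It is the analogue of the equation used for polyhedra in \cite{GKO}. Put $\vartheta_u(x):=\varphi(x,\widetilde S(u,x))$.

\begin{theorem}\label{ThHilbert}
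Assume {\rm(H1)--(H3)}. For all $u$ outside a thin subset of $U$, and hence almost surely for every nondegenerate Gaussian load, the solution $z$ of \eqref{EqAdj} satisfies
\[
\xi:=\varphi_x+f_x^*z\in\partial_c\vartheta_u(x)\quad\text{for every }x\in\Omega.
\]
\end{theorem}
\begin{proof}
Define
\[
G(u):=\{(x,e,r,t)\mid t>0,\ x,\,x+te\in\Omega,\ \vartheta_u(x+te)-\vartheta_u(x)>rt\}.
\]
If $x\in\Omega$ and $(x,e,r,0)\in\cl G(u)$, then the Clarke directional derivative satisfies $\vartheta_u^\circ(x;e)\ge r$. By Lemma \ref{LemLimits}(ii), it thus suffices to show that $(x,e,r,0)$ is a conical limit of $G$ at $u$ whenever $e\in X$ and $r<\skalp{\xi,e}$.

Let $\eta_i$ be a dense sequence in the intersection of $N_K(y)$ with the unit ball of $V^*$, and put $\eta:=\sum_i2^{-i}\eta_i\in N_K(y)$. A vector $d\in T_K(y)$ with $\skalp{\eta,d}=0$ is annihilated by all $\eta_i$, and hence lies in $E$. Since $E\subset\K\subset T_K(y)$, we get
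\[
\eta\le0\text{ on }\K,\qquad\K\cap\ker\eta=E.
\]
In particular, $R(s\eta)=0$ for all $s>0$.

Put $b:=-f_xe$ and $d_s:=R(s\eta+b)$. Let $\bar d\in E$ be the unique element for which $b-f_y\bar d$ vanishes on $E$. Testing the variational inequality for $d_s$ with $\bar d$ gives
\[
\mu\norm{d_s-\bar d}^2-s\skalp{\eta,d_s}\le\skalp{b-f_y\bar d,\,d_s-\bar d}.
\]
Both terms on the left are nonnegative. Hence $d_s$ is bounded and $\skalp{\eta,d_s}\to0$ as $s\to\infty$. All weak cluster points of $d_s$ therefore lie in $E$, so the right-hand side tends to zero and $d_s\to\bar d$. Moreover, by \eqref{EqAdj} and $z\in E$,
\[
\varphi_xe+\varphi_y\bar d=\varphi_xe-\skalp{f_y\bar d,z}=\varphi_xe-\skalp{b,z}=\skalp{\xi,e}>r.
\]
We can thus fix a large $s$ and then, by (H3), a vector $\dot u\in U$ so close to $s\eta$ in $V^*$ that
\[
\varphi_xe+\varphi_y\big(R(\dot u+b)-R(\dot u)\big)>r.
\]
By \eqref{EqDir} and the local Lipschitz continuity of $\widetilde S$, the left-hand side is the limit of
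\[
t^{-1}\big(\vartheta_{u+t\dot u'}(x+te)-\vartheta_{u+t\dot u'}(x)\big)
\]
as $t\downarrow0$ and $\dot u'\to\dot u$ in $U$. Hence $(x,e,r,t)\in G(u+t\dot u')$ for all small $t>0$ and all $\dot u'$ near $\dot u$. This is \eqref{EqCone}.
\end{proof}

\section{Conclusion}

We have obtained the following results.
\begin{enumerate}
\item[(i)] The Clarke chain rule and, under the usual qualification condition, the limiting sum and chain rules are equalities at all points for generic shifts of the arguments. Regularity is needed only for exceptional shifts.
\item[(ii)] In a generic MPEC the pseudosubgradients of the ImP approach are Clarke subgradients, and the associated stationarity condition is Clarke stationarity of the reduced problem itself. For the standard multifunctions with regular objectives, and for all definable data, this is true for almost every perturbation.
\item[(iii)] For variational inequalities over polyhedric sets in Hilbert spaces and almost every load, one linear adjoint equation gives a Clarke subgradient at every control. No order structure is needed.
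\end{enumerate}

\end{document}
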